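\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LID}{\mathtt{LID}}
\newcommand{\GLID}{\mathtt{GLID}}
\newcommand{\DIV}{\mathtt{DIV}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{claim}{Claim}

\title{On Couplings, Intrinsic Dimension, and Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
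Under the manifold hypothesis, each datum has a local intrinsic dimension (LID), the dimension of the submanifold on which it lies. Diffusion models reveal this number through the divergence of their score, which gives the estimator FLIPD. Its justification uses the fact that the noise is Gaussian and independent of the data. Flow matching methods such as reflow and minibatch optimal transport couple the noise to the data, and \citet{leung} asked for a tractable LID estimator that works with the velocity field of any such method. We give one: the log-determinant of a Gramian accumulated along a single sampling trajectory. We prove that it recovers LID for every coupling and every countable mixture of densities on $C^1$ submanifolds, provided that the learned field is smooth at the scale of the noise. The field need not be exact. The tolerated error does not shrink with the noise level, and no bound on the error of the Jacobian is assumed. The main step is to show that, for every coupling, such flows become straight as they approach the data. We also show that FLIPD can return $0$ on a $d$-dimensional torus for an exact and smooth field, and that its divergence term is correct under a transversality condition. Finally, exact optimal transport flows reveal LID on all $C^2$ manifolds, but not on all $C^1$ curves.
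\end{abstract}

\section{Introduction}

High-dimensional data often have few degrees of freedom. The manifold hypothesis \citep{bengio} expresses this by placing the data on a union of submanifolds of $\R^D$. The dimension of the submanifold through a datum $x$ is its \emph{local intrinsic dimension}, $\LID(x)$. Estimates of LID are used to measure the complexity of images \citep{kamkari}, to diagnose memorization \citep{ross} and to recognize adversarial inputs \citep{ma}.

A generative model that has learned the data distribution contains these dimensions, and one would like to read them off without further training. For diffusion models this is done by FLIPD \citep{kamkari}, which \citet{leung} proved correct on smooth manifolds when the score is exact. In terms of the velocity field $v$ of the sampler, the main term of FLIPD is
\begin{equation}\label{eq:div}
\DIV(y,t)\coloneqq D-t\,\dv v(y,t),
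\end{equation}
where $t$ is a small noise level. The theory rests on the noisy distribution being a Gaussian convolution of the data distribution.

Flow matching \citep{lipman,albergo,liu} does not need this structure. Noise and data may be coupled in any way, for example by optimal transport (OT) within minibatches \citep{pooladian,tong} or by a previously trained flow, as in reflow \citep{liu}. The velocity is then no longer an affine function of a score. \citet{leung} single out these cases and ask for a tractable LID estimator that uses only the trained velocity of an arbitrary flow matching method. They also ask about the effect of an imperfect network, for which the direct approach needs a bound on the error of its Jacobian.

We answer the first question for networks that are smooth at the scale of the noise, in a form that also tolerates learning error. Run the sampler from time $t_0$ down to time $t$, and let $J_s$ be the Jacobian of its state at time $s$ with respect to its initial state. We define the \emph{Gramian LID estimator}
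\begin{equation}\label{eq:glid}
\GLID_t\coloneqq\frac{\log\det G_t}{2\log(t_0/t)},\qquad
G_t\coloneqq I+\int_t^{t_0}\Big(\frac{t_0}{s}\Big)^2J_s^\top J_s\,\frac{\rd s}{s}.
\end{equation}
Our main result, Theorem~\ref{th:main}, states that $\GLID_t$ recovers LID as $t\to0$, whatever the coupling. The estimator does not need to know which coupling was used. A new formula is needed, because (\ref{eq:div}) can fail even for an exact and smooth field (Proposition~\ref{prop:torus}). We also identify a large class of couplings for which (\ref{eq:div}) does work (Theorem~\ref{th:div}), and we treat exact OT without any regularity assumption on the field (Theorem~\ref{th:ot}).

\section{Setup and Background}

\subsection{Setup and Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator norms, $\nabla^j$ for the $j$-th spatial derivative and $B(x,r)$ for an open ball. The symbols $O_P$ and $o_P$ denote boundedness and convergence to zero in probability.

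The data distribution $\mu$ is assumed throughout to be \emph{stratified}. This means that there are countably many embedded $C^1$ submanifolds $\M_j\subset\R^D$, of dimensions $d_j\in\{0,\dots,D\}$, and disjoint Borel sets $\A_j\subset\M_j$ that together carry $\mu$, such that $\mu|_{\A_j}$ has a density with respect to the volume measure of $\M_j$. Every countable mixture of densities on $C^1$ submanifolds has this form: assign each point to the first manifold of least dimension that contains it. In particular, the manifolds may intersect and the densities may be discontinuous.

For $x\in\A_j$ we set $\LID(x)=d_j$. We write $T_x$ for the tangent space of $\M_j$ at $x$, and $P_x,P_x^\perp$ for the orthogonal projections onto $T_x$ and its complement. The Lebesgue--Besicovitch differentiation theorem \citep[Chapter 2]{mattila} shows that $\mu(B(x,t))/t^{d_j}$ has a positive finite limit at $\mu$-almost every $x\in\A_j$. Hence
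\begin{equation}\label{eq:balls}
\LID(x)=\lim_{t\to0}\frac{\log\mu(B(x,t))}{\log t}\qquad\text{for $\mu$-almost every }x.
\end{equation}

\subsection{Flow Matching and FLIPD}

A \emph{coupling} is a pair $(X,Z)$ of integrable random vectors with $X\sim\mu$. Usually $Z$ is standard Gaussian, but our main theorem does not need this. We place the data at time $0$ and put
\begin{equation}
V=Z-X,\qquad X_s=X+sV,\qquad v^*(y,s)=\E[V\mid X_s=y].
\end{equation}
Flow matching fits a network $v$ to $v^*$ by regression. It then samples by solving
\begin{equation}\label{eq:ode}
\frac{\rd Y_s}{\rd s}=v(Y_s,s),\qquad Y_{t_0}\sim\rho,
\end{equation}
from $s=t_0$ down to a small time $t$. We fix $t_0\in(0,1]$ and a law $\rho$ with a Lebesgue density. The standard choice is $t_0=1$ and $\rho$ Gaussian. We always write $S=\log(t_0/t)$.

A \emph{model} on $[t,t_0]$ is a field $v$ whose spatial derivatives of all orders exist and are continuous on $\R^D\times[t,t_0]$, and for which (\ref{eq:ode}) almost surely has a solution on $[t,t_0]$. The endpoint determines the trajectory, so we write $\GLID_t(Y_t)$ for (\ref{eq:glid}), where $J_s=\partial Y_s/\partial Y_{t_0}$.

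\paragraph{Regularity.} Near low-dimensional data the Jacobian of the velocity grows like $1/s$, so smoothness has to be measured at the scale of the noise. For $k\ge1$ let
\begin{equation}
\Lambda_k(y,s)=\max\Big\{|v(y,s)|,\ \max_{1\le j\le k}\ \sup_{|y'-y|\le s}s^j\|\nabla^jv(y',s)\|\Big\}.
\end{equation}
Given a sequence $K=(K_k)_{k\ge1}$ of finite constants, a model is \emph{$K$-regular} if $\E\Lambda_k(Y_s,s)^2\le K_k^2$ for all $k$ and all $s\in[t,t_0]$. The constants may be large and may grow arbitrarily fast with $k$. This is a condition on the network alone, and not on $v^*$.

\paragraph{Error.} We measure how well a model has been trained by
\begin{equation}
\err(s)=\E\big[1\wedge|v(X_s,s)-v^*(X_s,s)|\big]+\inf\E\Big[1\wedge\frac{|Y_s-X_s|}{s}\Big],\qquad
\overline{\err}=\frac1S\int_t^{t_0}\err(s)\frac{\rd s}{s},
\end{equation}
where the infimum is over joint laws of $Y_s$ and $X_s$. The first term is at most the square root of the excess regression loss. The second is at most the total variation distance between the laws of $Y_s$ and $X_s$. Neither involves a derivative.

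\paragraph{FLIPD.} If $Z$ is standard Gaussian and independent of $X$, the score of $X_s$ is $-(y+(1-s)v^*(y,s))/s$. Substituting this expression in FLIPD gives
\begin{equation}\label{eq:flipd}
(1-s)\,\DIV(y,s)+|y+(1-s)v(y,s)|^2,\qquad y=(1-s)x,
\end{equation}
which explains (\ref{eq:div}). For a general coupling, $(1-s)x$ may lie outside the support of $X_s$, where training says nothing about $v$. We therefore evaluate estimators at $Y_t$ or $X_t$.

\paragraph{Computation.} Put $s=t_0e^{-\tau}$, $F=I-s\nabla v(Y_s,s)$ and $\Sigma=(t_0/s)^2J_sG_s^{-1}J_s^\top$. Differentiating gives
\begin{equation}
\frac{\rd\Sigma}{\rd\tau}=F\Sigma+\Sigma F^\top-\Sigma^2,\qquad\Sigma(0)=I,\qquad
\GLID_t=\frac1{2S}\int_0^S\Tr\Sigma\,\rd\tau.
\end{equation}
This is the Riccati equation of a Kalman--Bucy filter. Each solver step takes $D$ Jacobian--vector products, as many as an exact divergence, and $O(D^3)$ further operations.

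\section{Related Work}

LID estimators have been built from normalizing flows trained on noisy data \citep{tempczyk} and from diffusion models \citep{stanczuk,horvat,kamkari,yeats,osada}. Of these, \citet{horvat} also use the Jacobian of the sampler. Since the consistency proof of \citet{leung}, \citet{seo} have obtained the bias and the minimax risk of FLIPD on regular manifolds, and they list learned fields as an open direction. \citet{brosse} expand Gaussian convolutions near boundaries and corners, and \citet{martinez} study a score-based estimator on stratified spaces. \citet{yakovlev} bound the error of the score Jacobian in a model with low-dimensional structure. All of these works use independent Gaussian noise, as does the analysis of the final stage of flow matching by \citet{wan}.

The closest result for dependent noise is due to \citet{fukumizu}. For the exact OT coupling and a $C^2$ manifold, they prove that tangent and normal perturbations have Lyapunov exponents $0$ and $-1$, assuming that the Brenier potential is partly smooth and nondegenerate. Theorem~\ref{th:ot} removes these assumptions for almost every trajectory. Its proof applies Alexandrov's theorem to a potential restricted to a submanifold, as do \citet{balogh}. \citet{chandramoorthy} use Lyapunov analysis to explain why inexact samplers stay near the data. We know of no earlier LID guarantee for general couplings.

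The idea that derivatives along an orbit count distinguishable orbits goes back to \citet{pesin} and \citet{ruelle}. Our counting argument in Appendix~\ref{app:count} adapts the reparametrization method of \citet{yomdin87} and \citet{gromov}. \citet{buzzi} applied that method to sequences of maps, and \citet{burguet} used it to compare entropy with the exponents of Lebesgue-typical points. The device of sorting orbits by the sizes of their derivatives also comes from this literature. We combine it with the quantitative Sard theorem of \citet{yomdin83}.

\section{Result Statements and Discussion}

The arguments specific to flow matching are in Section~\ref{sec:proofs}. The counting argument and the results on particular couplings are proved in the appendices. We begin with the main theorem.

\begin{theorem}\label{th:main}
Let $\mu$ be stratified, let $(X,Z)$ be any coupling, and fix $t_0$, $\rho$ and $K$. For every $\eta>0$ there is $\delta>0$ with the following property. Let $t\le\delta$, and let $v$ be a $K$-regular model on $[t,t_0]$ with $\overline{\err}\le\delta$. Then, under any joint law of $Y_t$ and $(X,Z)$ with $\Pb(|Y_t-X_t|>t)\le\delta$,
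\begin{equation}
\Pb\big(|\GLID_t(Y_t)-\LID(X)|>\eta\big)\le\eta.
\end{equation}
\end{theorem}

The joint law only specifies which datum the generated point $Y_t$ stands for. One exists whenever $\err(t)<\delta$. If $\eta<1/2$, rounding $\GLID_t$ gives the exact LID with probability at least $1-\eta$. The tolerance $\delta$ does not depend on $t$, although the Jacobians being integrated are of order $1/t$.

For an exact field, the hypotheses can be checked on the interpolant alone.

\begin{corollary}\label{cor:exact}
Let $(X,Z)$ be any coupling such that $X_{t_0}$ has a density. Suppose that $v=v^*$ has a version whose spatial derivatives of all orders are continuous on $\R^D\times(0,t_0]$, and that $\sup_{0<s\le t_0}\E\Lambda_k(X_s,s)^2<\infty$ for every $k$. Then $\GLID_t(X_t)\to\LID(X)$ in probability as $t\to0$.
\end{corollary}

The regularity condition asks for no extra smoothness of the data. For several common methods it is automatic.

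\begin{prop}\label{prop:regular}
Let $X$ be bounded and $Z$ standard Gaussian. The hypotheses of Corollary~\ref{cor:exact} hold with $t_0=1$ for entropic OT, and whenever $Z=Z_0+\epsilon\xi$ with $\epsilon>0$ and $\xi$ a standard Gaussian independent of $(X,Z_0)$. The second case includes the independent coupling, quadratic minibatch OT with any batch size, and any coupling $(X,Z')$ with standard Gaussian $Z'$ after the refresh $Z=\sqrt{1-\epsilon^2}\,Z'+\epsilon\xi$.
\end{prop}

Thus any number of exact reflow rounds is covered if the last one refreshes the noise by an arbitrarily small amount. Without a refresh, Theorem~\ref{th:main} still applies to reflow, but regularity is then an assumption.

It is natural to hope that FLIPD already works under these hypotheses. It does not.

\begin{prop}\label{prop:torus}
Let $\mu$ be uniform on the torus $(\mathbb S^1)^d\subset\R^{2d}$. There is a coupling with standard Gaussian $Z$ that satisfies the hypotheses of Corollary~\ref{cor:exact} with $t_0=1/4$, and for which, at every $s\le1/4$, we have $\DIV(X_s,s)=0$ almost surely and (\ref{eq:flipd}) equals $0$ at every point of the torus.
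\end{prop}

In this example the noise is tangent to the data. Call a coupling \emph{transversal} if, for $\mu$-almost every $x$ with $\LID(x)<D$, the law of $P_x^\perp Z$ given $X=x$ has a density on $T_x^\perp$. For such couplings one divergence at one time is enough.

\begin{theorem}\label{th:div}
Let $\mu$ be stratified, let $(X,Z)$ be transversal, and fix $t_0$, $\rho$ and $K$. For every $\eta>0$ there is $\delta>0$ such that, if $t\le\delta$ and $v$ is a $K$-regular model on $[t,t_0]$ with $\err(t)\le\delta$, then
\begin{equation}
\Pb\big(|\DIV(X_t,t)-\LID(X)|>\eta\big)\le\eta.
\end{equation}
\end{theorem}

The proof uses only two derivatives of $v$. All couplings in Proposition~\ref{prop:regular} are transversal, because $Z$ has a density given $X$. In particular, the theorem covers learned diffusion models. Deterministic couplings can be transversal too. Suppose that $X=\Phi(Z)$, where $Z$ is standard Gaussian and $\Phi$ is a $C^1$ submersion from an open set of full measure to a manifold. By the coarea formula, $Z$ has a conditional density on the fibres of $\Phi$, so it suffices that $\ker\nabla\Phi(Z)\cap T_X=\{0\}$ almost surely. By Fubini's theorem, the corresponding condition holds for $(X,OZ)$ for almost every rotation $O$.

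Exact OT is not covered by Proposition~\ref{prop:regular}, and its velocity need not be smooth. Convexity takes the place of smoothness, but only on $C^2$ manifolds.

\begin{theorem}\label{th:ot}
Let $Z$ be standard Gaussian, let $\E|X|^2<\infty$, and let $X=\nabla\varphi(Z)$, with $\varphi$ convex, be the quadratic OT coupling \citep{brenier}. Take $v=v^*$ and $t_0=1/2$. Then $v(\cdot,s)$ is $3/s$-Lipschitz for $s\le1/2$, and both $\DIV(X_t,t)$ and $\GLID_t(X_t)$ converge almost surely to $\rank\nabla^2\varphi(Z)$ as $t\to0$. Moreover:
\begin{enumerate}
\item[(i)] if every $\M_j$ is $C^2$, this rank equals $\LID(X)$ almost surely;
\item[(ii)] there is a $C^1$ curve in $\R^2$ such that, for $\mu$ its normalized length measure, this rank is $0$ almost surely.
\end{enumerate}
\end{theorem}

In case (ii), the velocity and its Jacobian along almost every trajectory are exactly those of the flow to a point mass. No estimator based on these quantities can distinguish the two situations. The regularity in Theorem~\ref{th:main} therefore cannot be reduced to a Lipschitz bound of order $1/s$.

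\section{Proofs}\label{sec:proofs}

We work with sequences of $K$-regular models $v_n$, for a fixed coupling, and often omit the index $n$ from times and trajectories. Limits of random variables are in probability.

\subsection{The Terminal Velocity}

Put $V^\perp=P_X^\perp V$ and
\begin{equation}
\bar V=\E[V\mid X,V^\perp].
\end{equation}
Note that $P_X^\perp\bar V=V^\perp$, so $V-\bar V\in T_X$. We will show that $\bar V$ is the limiting velocity. The reason is that $X_s$ reveals the normal part of $V$, while a tangential displacement can be absorbed by moving $X$ along the manifold. The next claim says that this is possible for every coupling.

\begin{claim}\label{cl:slide}
Let $a=a(X,V)\in T_X$ be a Borel function of $(X,V)$, and let $s=s_n\to0$. On an extension of the probability space there are pairs $(X',V')$, depending on $n$ and distributed as $(X,V)$, such that
\begin{equation}
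(X'-X)/s\to a,\qquad V'\to V.
\end{equation}
Consequently $X'_s\coloneqq X'+sV'=X_s+sa+o_P(s)$, and $f(X',V')\to f(X,V)$ for every Borel function $f$.
\end{claim}

\begin{proof}
Fix $\eps>0$. Partition the pairs $(x,w)$ with $x\in\bigcup_j\A_j$ into countably many Borel sets $E$ with three properties. On $E$, the point $x$ lies in one $\A_j$ and in the image of one $C^1$ chart $\chi$ of $\M_j$; the vector $w$ varies by at most $\eps$; and $|a(x,w)-\nabla\chi(\chi^{-1}(x))c|\le\eps$ for a constant $c\in\R^{d_j}$.

Condition on $(X,V)\in E$. If $d_j=0$, keep the pair unchanged. Otherwise $U=\chi^{-1}(X)$ has a Lebesgue density. Translation is continuous in $L^1$, so there is $U'$ with the same conditional law as $U$ and with $U'=U+sc$ on an event of conditional probability tending to one. Put $X'=\chi(U')$, and draw $V'$ from the law of $V$ given $(X,V)\in E$ and $X=X'$.

The resulting pair has the law of $(X,V)$. It satisfies $|V'-V|\le\eps$ and, with probability tending to one, $|(X'-X)/s-a|\le2\eps$. Let $\eps\to0$ slowly with $n$. The assertion about $f$ follows from Lusin's theorem, since all the pairs have the same law.
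\end{proof}

\begin{prop}\label{prop:terminal}
Let $v_n$ be $K$-regular models, and let $s=s_n\to0$ with $\err_n(s)\to0$. For every Borel $a=a(X,V)\in T_X$,
\begin{equation}
v_n(X_s+sa,s)\to\bar V.
\end{equation}
\end{prop}

\begin{proof}
We can couple $Y_s$ and $X_s$ so that $Y_s-X_s=o_P(s)$. Regularity then gives, for each $j\ge1$,
\begin{equation}\label{eq:tight}
\sup_{y\in B(X_s,s/2)}s^j\|\nabla^jv_n(y,s)\|=O_P(1).
\end{equation}

\emph{Step 1: orthogonality.} Let $g_n:\R^D\to\R^D$ be uniformly bounded, with Lipschitz constants $O(1/s)$. Apply Claim~\ref{cl:slide} with $a=-P_XV$, so that $X'_s=X+sV^\perp+o_P(s)$. Write $\bar V'$ for $\bar V$ evaluated at the primed pair. The variables $V'-\bar V'$ are identically distributed and tend to $V-\bar V$, so they converge in $L^1$. Hence
\begin{equation}\label{eq:orth}
\E\langle g_n(X_s),V-\bar V\rangle=\E\langle g_n(X'_s),V'-\bar V'\rangle
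=\E\langle g_n(X+sV^\perp),V-\bar V\rangle+o(1)=o(1).
\end{equation}
The last expectation vanishes by the definition of $\bar V$.

\emph{Step 2: the case $a=0$.} Let $\sigma(u)=u/(1+|u|)$, which is bounded by $1$ and $1$-Lipschitz. Let $f_n=\sigma(v_n(X_s,s)-\bar V)$, viewed as a function of $(X,V)$. We approximate $f_n$ by a function of $X_s$ to which Step 1 applies.

Fix $\theta>0$. Lusin's theorem and inner regularity give a compact set $\mathcal K$ of pairs $(x,w)$, of probability at least $1-\theta$, on which $x$ ranges over finitely many disjoint compact subsets of the $\A_j$ and $\bar V$ is a uniformly continuous function of $(x,P_x^\perp w)$. On these compact subsets $P_x$ is continuous, and $|P_x^\perp(x-x')|=o(|x-x'|)$ uniformly.

Take two pairs in $\mathcal K$, and write $y=x+sw$ and $y'=x'+sw'$. If $|y-y'|\le\alpha s$ with $\alpha<1/2$, then $|x-x'|=O(s)$. Projecting $y-y'$ onto $T_x^\perp$ gives
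\begin{equation}
|P_x^\perp w-P_{x'}^\perp w'|\le\alpha+o(1),
\end{equation}
uniformly over such pairs. Let $\Omega_n$ be the part of $\mathcal K$ on which $v_n(\cdot,s)$ is $L/s$-Lipschitz on $B(y,s/2)$. By (\ref{eq:tight}), it has probability at least $1-2\theta$ for some fixed $L$ and all large $n$. If $\alpha$ is small enough and $n$ is large, the values of $f_n$ at two points of $\Omega_n$ with $|y-y'|\le\alpha s$ differ by at most $\theta$. Therefore any two points of $\Omega_n$ satisfy
\begin{equation}
|f_n(x,w)-f_n(x',w')|\le\theta+\frac{2|y-y'|}{\alpha s}.
\end{equation}
Define the $i$-th coordinate of $g_n(y)$ by clipping
\[
\inf_{(x',w')\in\Omega_n}\Big(f_{n,i}(x',w')+\frac{2|y-x'-sw'|}{\alpha s}\Big)
\]
to $[-1,1]$. Then $g_n$ is admissible in Step 1, and $|g_n(X_s)-f_n|\le\theta\sqrt D$ on $\Omega_n$.

Put $\Delta_n=\E[V\mid X_s]-\bar V$, a uniformly integrable sequence. By (\ref{eq:orth}), $\E\langle g_n(X_s),\Delta_n\rangle\to0$. Since $\theta$ is arbitrary, $\E\langle f_n,\Delta_n\rangle\to0$. Since $\err_n(s)\to0$, we also have $f_n-\sigma(\Delta_n)\to0$. It follows that $\E[|\Delta_n|^2/(1+|\Delta_n|)]\to0$, and so $v_n(X_s,s)\to\bar V$.

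\emph{Step 3: general $a$.} Take $(X',V')$ from Claim~\ref{cl:slide}. By (\ref{eq:tight}) for this pair, $v_n(X_s+sa,s)-v_n(X'_s,s)\to0$. Step 2 gives $v_n(X'_s,s)-\bar V'\to0$, and $\bar V'\to\bar V$.
\end{proof}

\subsection{Arbitrary Couplings: Theorem~\ref{th:main} and Corollary~\ref{cor:exact}}

For $s=t_0e^{-\tau}$ write $W(\tau)=v(Y_s,s)$. Define the \emph{bending} of a model by
\begin{equation}\label{eq:bend}
\beta=\frac1S\int_0^1\omega(h)\,\rd h,\qquad\omega(h)=\int_0^{S-h}\E|W(\tau+h)-W(\tau)|\,\rd\tau.
\end{equation}
Theorem~\ref{th:main} follows from two propositions. The first says that accurate models are asymptotically straight.

\begin{prop}\label{prop:straight}
If $v_n$ is $K$-regular on $[t_n,t_0]$, with $t_n\to0$ and $\overline{\err}_n\to0$, then $\beta_n\to0$.
\end{prop}

\begin{proof}
First fix $c\in(0,1)$, and let $s=s_n\to0$ with $[cs,s]\subset[t_n,t_0]$. Suppose that $\err_n(rs)\to0$ for $r=1$, for $r=c$ and for almost every $r\in(c,1)$. We show that
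\begin{equation}\label{eq:local}
\E|v_n(Y_{cs},cs)-v_n(Y_s,s)|\to0.
\end{equation}
Couple the trajectory with $(X,V)$ so that $Y_s-X_s=o_P(s)$. We compare it with the line
\begin{equation}
L_r=X_s-(1-r)s\bar V=X_{rs}+rs\,(1/r-1)(V-\bar V),\qquad c\le r\le1.
\end{equation}
Since $V-\bar V$ is tangent, Proposition~\ref{prop:terminal} gives $v_n(L_r,rs)\to\bar V$ for each of the above values of $r$. Put
\[
\Delta(r)=|Y_{rs}-L_r|/s,\qquad\zeta(r)=|v_n(L_r,rs)-\bar V|\,\one\{\Delta(r)\le r\}.
\]
The bound $\zeta(r)\le|\bar V|+2\Lambda_1(Y_{rs},rs)$ gives uniform integrability, so $\E\int_c^1\zeta(r)\,\rd r\to0$. As long as $\Delta(r)\le r$,
\begin{equation}\label{eq:gron}
|v_n(Y_{rs},rs)-\bar V|\le\zeta(r)+\Lambda_1(Y_{rs},rs)\,\Delta(r)/r,
\end{equation}
and the left side bounds $|\Delta'(r)|$. By Gr\"onwall's inequality,
\[
\sup_{c\le r\le1}\Delta(r)\le\Big(\Delta(1)+\int_c^1\zeta(r)\,\rd r\Big)\exp\Big(\int_c^1\Lambda_1(Y_{rs},rs)\frac{\rd r}{r}\Big)
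\]
whenever the right side is less than $c$. The right side is $o_P(1)$. Now (\ref{eq:gron}) at $r=1$ and $r=c$ shows that both velocities in (\ref{eq:local}) tend to $\bar V$. They are bounded in $L^2$, so (\ref{eq:local}) follows.

Next let $e_n(\tau)=\err_n(t_0e^{-\tau})$ for $\tau\le S$, and $e_n(\tau)=0$ otherwise. As functions of $(u,h)\in(0,1)^2$, both $e_n(uS)$ and $e_n(uS+h)$ have integral at most $\overline{\err}_n$. Every subsequence therefore has a further subsequence along which both tend to zero almost everywhere. Along it, by Fubini's theorem, (\ref{eq:local}) applies for almost every $(u,h)$ with $s=t_0e^{-uS}$ and $c=e^{-h}$. Finally,
\[
\beta_n=\int_0^1\!\!\int_0^1\E|W(uS+h)-W(uS)|\,\one\{uS+h\le S\}\,\rd u\,\rd h,
\]
and the integrand is at most $2K_1$. Dominated convergence completes the proof.
\end{proof}

The second proposition says that, for straight flows, the Gramian measures the mass of small balls. It does not use that $\mu$ is stratified.

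\begin{prop}\label{prop:count}
Let $v_n$ be $K$-regular on $[t,t_0]$, with $t=t_n\to0$ and $\beta_n\to0$. If $X\sim\mu$ is coupled to the trajectories so that $|X-Y_t|=O_P(t)$, then
\begin{equation}
\GLID_t(Y_t)+\frac1S\log\mu(B(X,t))\to0.
\end{equation}
\end{prop}

The proof is in Appendix~\ref{app:count}. Its idea is to identify two trajectories when they stay within distance about $s$ at every time $s$. Up to a factor $e^{o(S)}$, the quantity $\sqrt{\det G_t}$ counts distinct trajectories per unit volume of initial conditions. A nearly straight trajectory is determined by its endpoint, up to $e^{o(S)}$ choices. So $\sqrt{\det G_t}$ also counts endpoints at resolution $t$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
If the theorem failed for some $\eta$, there would be a counterexample for each $\delta=1/n$. Along this sequence $\beta_n\to0$ by Proposition~\ref{prop:straight}. Also $|X-Y_t|\le t(1+|V|)$ with probability tending to one. Proposition~\ref{prop:count} and (\ref{eq:balls}) give $\GLID_t(Y_t)-\LID(X)\to0$, a contradiction.
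\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
The laws of $X_s$ solve the continuity equation with the field $v^*$. This field is locally Lipschitz in space, and $\E|v^*(X_s,s)|\le\E|V|$. Under these conditions the flow started from the law $\rho$ of $X_{t_0}$ exists almost surely on $[t,t_0]$, and $Y_s$ has the law of $X_s$ \citep[Proposition 8.1.8]{ags}. So $v^*$ is a $K$-regular model with zero error, for a $K$ that does not depend on $t$. Apply Theorem~\ref{th:main} with $Y_t=X_t$.
\end{proof}

\subsection{Transversal Couplings: Theorem~\ref{th:div}}

\begin{proof}[Proof of Theorem~\ref{th:div}]
It is again enough to consider a sequence with $s=t_n\to0$ and $\err_n(s)\to0$. Put $A_n(y)=s\nabla v_n(y,s)$. We must show that $\Tr A_n(X_s)\to D-\LID(X)$.

\emph{Tangent directions.} Fix a unit vector $e$ and $r\in(0,1/2)$. Apply Proposition~\ref{prop:terminal} with $a=0$ and with $a=rP_Xe$. Taylor's formula and (\ref{eq:tight}) give $r|A_n(X_s)P_Xe|\le o_P(1)+r^2O_P(1)$, where the last factor does not depend on $r$. Since $r$ is arbitrary, $A_n(X_s)P_X\to0$.

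\emph{Normal directions.} We may restrict to $\LID(X)<D$. Let $\tilde X=X+sV^\perp$. Claim~\ref{cl:slide} with $a=-P_XV$ gives $\tilde X=X'_s+o_P(s)$, so the bounds (\ref{eq:tight}) also hold on $B(\tilde X,s/4)$. Given $X=x$, define
\[
g(w)=P_x^\perp v_n(x+sw,s)-w,\qquad w\in T_x^\perp.
\]
Proposition~\ref{prop:terminal} gives $g(V^\perp)\to0$. We show that $\nabla g(V^\perp)\to0$ as well.

For $\eps,L,\theta>0$, let $E_x$ be the set of $w$ such that $|w|\le L$, $|g(w)|\le\theta$, $\|\nabla g(w)\|\ge\eps$, and $\|\nabla^2g\|\le L$ on $B(w,1/4)$. At such a point some entry $\partial_ig_j$, in orthonormal coordinates, has absolute value at least $\eps/D$. It stays at least $\eps/(2D)$ on the segment through $w$ in direction $i$ of half-length $\min\{1/4,\eps/(2DL)\}$. The part of this segment on which $|g_j|\le\theta$ has length at most $4D\theta/\eps$. By Fubini's theorem, $E_x$ has Lebesgue measure at most $C(\eps,L,D)\theta$.

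Transversality and dominated convergence in $x$ now give $\Pb(V^\perp\in E_X)\to0$ as $\theta\to0$, uniformly in $n$. Taking $L$ large, then $\theta$ small, then $n$ large shows that $\nabla g(V^\perp)\to0$. In other words, $P_X^\perp A_n(\tilde X)P_X^\perp\to P_X^\perp$.

We have $A_n(\tilde X)-A_n(X'_s)\to0$ and $P_{X'}\to P_X$. Since $(X',V')$ has the law of $(X,V)$, it follows that $P_X^\perp A_n(X_s)P_X^\perp\to P_X^\perp$. Adding the tangent and normal traces proves the theorem.
\end{proof}

\section{Conclusions and Future Work}

Reading LID from a generative flow does not require a convolution or a score. For every coupling, an accurate and regular model becomes straight near the data, and one trajectory then determines the dimension. The divergence formula from diffusion models remains valid for transversal couplings and for exact OT on $C^2$ manifolds, but not in general.

Our results have three limitations. First, they are asymptotic, and the threshold $\delta$ is not explicit. The convergence of $\GLID$ can be slow: for a point mass it equals $D\log(1+S)/(2S)$. When the coupling is known to be transversal, $\DIV$ is the cheaper choice, and it would be useful to find a universal estimator with fast rates. Second, we have not shown that exact reflow without a noise refresh preserves regularity. Third, the guarantees concern typical generated samples and training pairs. For a new datum and a deterministic coupling, one must first find a trajectory that leads to it.

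\appendix

\section{Proof of Proposition~\ref{prop:count}}\label{app:count}

Fix an integer $k\ge2$, and let $Q=(0,1)^D$. In this appendix, $C$ denotes constants that depend only on $k$ and $D$.

\subsection{Reparametrizing One Map}

We use two published results.

\emph{The algebraic lemma} \citep{gromov,bn}. A semialgebraic subset of $[0,1]^{2D}$ of dimension at most $D$ is a finite union of images of $C^k$ maps on $Q$ whose derivatives of orders $1,\dots,k$ are bounded by $1$. The number of maps is bounded in terms of $k$, $D$ and the number and degrees of the defining polynomials.

\emph{The quantitative Sard theorem} (\citealp{yomdin83}; \citealp[Chapter 7]{yc}). Let $P:\R^D\to\R^D$ be a polynomial map of degree at most $k$, and let $c_1\ge\dots\ge c_D>0$. Write $\sigma_1\ge\dots\ge\sigma_D$ for singular values. The image under $P$ of $\{u\in Q:\sigma_j(\nabla P(u))\le c_j\text{ for all }j\}$ is covered by $C\sum_{j=0}^Dc_1\cdots c_j$ unit balls.

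Given $g:Q\to\R^D$, call a $C^k$ map $\phi:Q\to Q$ \emph{adapted} if the derivatives of $\phi$ and of $g\circ\phi$ of orders $1,\dots,k$ have norm at most $1/2$.

\begin{claim}\label{cl:step}
Let $g:Q\to\R^D$ be $C^k$ with $\|\nabla^kg\|\le L$, where $L\ge1$, and let $A\subset Q$.
\begin{enumerate}
\item[(a)] If $g(A)$ has diameter at most $\sqrt D$, then $A$ is covered by the images of $CL^{D/k}$ adapted maps.
\item[(b)] If $\det(I+\nabla g\nabla g^\top)\le e^{2p}$ on $A$, where $p\ge1$, then $CL^{D/k}p^De^p$ adapted maps suffice.
\end{enumerate}
\end{claim}

\begin{proof}
Cover $Q$ by $CL^{D/k}$ open subcubes of side $L^{-1/k}$, and rescale each to $Q$. Both hypotheses are preserved, so we may assume that $L=1$. Let $P$ be the Taylor polynomial of $g$ of degree $k-1$ at the centre of $Q$. The derivatives of $g-P$ of orders $0,\dots,k$ are bounded by $C$.

For (a), choose $y_0\in g(A)$. Then $|P-y_0|<C$ on $A$. Apply the algebraic lemma to a rescaled copy of $\{(u,P(u)-y_0):u\in Q,\ |P(u)-y_0|<C\}$. This gives $C$ maps $\phi:Q\to Q$ whose images cover $A$, such that the derivatives of $\phi$ and $P\circ\phi$ of orders $1,\dots,k$ are bounded by $C$. By the chain rule, the same holds for $g\circ\phi$. A further subdivision into $C$ cubes makes the maps adapted.

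For (b), let $r_j=\lceil\log\max\{1,\sigma_j(\nabla P)\}\rceil$. Since $\sigma_j(\nabla P)\le\sigma_j(\nabla g)+C$, we have $\sum_jr_j\le p+C$ on $A$. Thus $(r_j)_j$ takes at most $Cp^D$ values on $A$. By the quantitative Sard theorem with $c_j=e^{r_j}$, the image under $P$ of each corresponding part of $A$ is covered by $Ce^p$ unit balls. Its image under $g$ is therefore covered by $Ce^p$ sets of diameter at most $1$. Apply (a) to their preimages.
\end{proof}

\subsection{Windows, Types and Itineraries}

For $s=t_0e^{-\tau}$ put $y(\tau)=Y_s/s$. It solves $\rd y/\rd\tau=y-v(sy,s)$. Let $\Psi_\tau$ be the flow map of this equation, on its open domain of definition. The initial point $z=y(0)$ has a fixed law with a density, and
\[
G_t=I+\int_0^S\nabla\Psi_\tau^\top\nabla\Psi_\tau\,\rd\tau.
\]
Fix $m_0\ge1$. For large $n$, divide $[0,S]$ into $N$ windows $I_i=[(i-1)m,im]$ of equal length $m\in[m_0,2m_0]$. Write $s_i=t_0e^{-im}$, $y_i=y(im)$ and $M_i=\nabla\Psi_{im}(z)$. Let $f_i$ be the flow map across $I_i$. With $\Lambda_1$ and $\Lambda_k$ evaluated along the trajectory, put
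\begin{equation}
\lambda_i=\Big\lceil\int_{I_i}(1+\Lambda_1)\,\rd\tau\Big\rceil,\qquad
\ell_i=\Big\lceil\int_{I_i}(1+\Lambda_k)\,\rd\tau\Big\rceil.
\end{equation}
Then $m\le\lambda_i\le\ell_i$. There is $\kappa=\kappa(k)\ge1$ such that $f_i$ is defined on $B(y_{i-1},e^{-\lambda_i})$ and satisfies there
\begin{equation}\label{eq:window}
\|\nabla f_i\|\le e^{\lambda_i},\qquad\|\nabla^jf_i\|\le e^{\kappa\ell_i}\quad(1\le j\le k).
\end{equation}
Indeed, within distance $1$ of $y(\tau)$ the rescaled field has first derivative at most $1+\Lambda_1$, and derivatives of orders $2,\dots,k$ at most $\Lambda_k$. Gr\"onwall's inequality keeps trajectories from this ball within distance $1$ and gives the first bound. The $j$-th derivative of the flow solves the same linear equation as the first, with a forcing term bounded by $\Lambda_k$ times a polynomial in the lower derivatives. The second bound follows by induction on $j$.

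Define the discrete Gramians and their increments by
\begin{equation}
H_i=\sum_{j=0}^iM_j^\top M_j,\qquad
p_i=\Big\lceil\frac12\log\frac{\det H_i}{\det H_{i-1}}\Big\rceil,\qquad
\mathcal J=\frac12\log\det H_N.
\end{equation}
The ratio of determinants equals $\det(I+M_iH_{i-1}^{-1}M_i^\top)$. Since $M_{i-1}H_{i-1}^{-1}M_{i-1}^\top\preceq I$, it lies in $(1,(1+e^{2\lambda_i})^D]$. Hence
\begin{equation}\label{eq:p}
1\le p_i\le2D\lambda_i,\qquad\mathcal J\le\sum_ip_i\le\mathcal J+N.
\end{equation}
Let $\ell_{\max}=\max_i\ell_i$. Within one window, the linearized flow and its inverse have norm at most $e^{\ell_{\max}}$. Thus $e^{-2\ell_{\max}}H_N\preceq G_t\preceq(1+me^{2\ell_{\max}})H_N$, and
\begin{equation}\label{eq:compare}
|S\,\GLID_t-\mathcal J|\le2D\ell_{\max}.
\end{equation}

Fix a threshold $\ell_*\ge1$, and put $\eps=e^{-\kappa\ell_*}/(2\sqrt D)$. Define the mean velocities and their jumps by
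\begin{equation}
u_0=0,\qquad u_i=\frac{Y_{s_{i-1}}-Y_{s_i}}{s_{i-1}-s_i},\qquad
b_i=\big\lceil\log(e+|u_i-u_{i-1}|/\eps)\big\rceil.
\end{equation}
The \emph{type} of a trajectory is the integer sequence $(\lambda_i,\ell_i,p_i,b_i)_{i\le N}$. Its \emph{itinerary} is the list of cubes of the grid $\eps\mathbb Z^D$ that contain $u_1,\dots,u_N$ and $y_N$. Given the type and the cube of $y_N$, there are at most $\prod_iCe^{Db_i}$ itineraries. Moreover,
\[
Y_{s_i}=s_Ny_N+\sum_{j>i}(s_{j-1}-s_j)u_j.
\]
So two trajectories with the same itinerary have values of $y_i$ within $\eps\sqrt D$ of each other, for every $i$.

\subsection{Covering by Charts}

An \emph{$i$-chart} is a $C^k$ map $\psi$ from $Q$ into the domain of $\Psi_{im}$ such that, on $Q$,
\begin{equation}\label{eq:chart}
\|\nabla^j(\Psi_{im}\circ\psi)\|\le\eps\quad(1\le j\le k),\qquad
\nabla\psi^\top H_i(\psi)\nabla\psi\preceq\eps^2I.
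\end{equation}
For an $N$-chart, these conditions and the area formula give
\begin{equation}\label{eq:chartuse}
\operatorname{diam}\Psi_S(\psi(Q))\le1,\qquad
\int_{\psi(Q)}e^{\mathcal J}\rd z\le\int_Q\sqrt{\det H_N(\psi)}\,|\det\nabla\psi|\le1.
\end{equation}

\begin{claim}\label{cl:charts}
Let $R\ge1$, and let $E\subset B(0,R)$ be a set of initial points of one type. Put
\[
\mathcal N=C(R/\eps)^D\prod_{i=1}^NC\exp\big(D\lambda_i/k+D\kappa\ell_i\one\{\ell_i>\ell_*\}\big).
\]
Then $E$ is covered by the images of at most $\mathcal N\prod_ip_i^De^{p_i}$ $N$-charts. If all points of $E$ have the same itinerary, $\mathcal N$ charts suffice.
\end{claim}

\begin{proof}
Cubes of side $\eps$ give $C(R/\eps)^D$ $0$-charts covering $B(0,R)$. Let $\psi$ be an $(i-1)$-chart for which $A=\psi^{-1}(E)$ is nonempty. Where it is defined, put
\[
g=\eps^{-1}\Psi_{im}\circ\psi=\tilde f\circ h,\qquad
\tilde f(u)=\eps^{-1}f_i(\eps u),\qquad h=\eps^{-1}\Psi_{(i-1)m}\circ\psi.
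\]
If $\phi$ is adapted to $g$, then $\psi\circ\phi$ is an $i$-chart. The first condition in (\ref{eq:chart}) is immediate. For the second, $H_i=H_{i-1}+M_i^\top M_i$ gives
\[
\eps^{-2}\nabla(\psi\circ\phi)^\top H_i\,\nabla(\psi\circ\phi)
\preceq\nabla\phi^\top\nabla\phi+\nabla(g\circ\phi)^\top\nabla(g\circ\phi)\preceq\tfrac12I.
\]
It remains to count the adapted maps needed to cover $A$.

Suppose that $\ell_i>\ell_*$. Cover $Q$ by $Ce^{D\kappa\ell_i}$ subcubes of side $e^{-\kappa\ell_i}/C$, and keep those that meet $A$. The image under $\eps h$ of each lies in a ball on which (\ref{eq:window}) holds. On these cubes $g$ is defined, and its derivatives of orders $1,\dots,k$ are at most $Ce^{\kappa\ell_i}$. If the constant in the side length is large enough, the affine parametrizations of the cubes are adapted.

Suppose that $\ell_i\le\ell_*$. The set $\eps h(Q)$ has diameter at most $\eps\sqrt D<e^{-\lambda_i}$, so (\ref{eq:window}) holds on all of it. On $h(Q)$ we have $\|\nabla\tilde f\|\le e^{\lambda_i}$, and $\|\nabla^j\tilde f\|\le\eps^{j-1}e^{\kappa\ell_*}\le1$ for $2\le j\le k$. The chain rule gives $\|\nabla^kg\|\le Ce^{\lambda_i}$.

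If $E$ has a single itinerary, then $g(A)$ has diameter at most $\sqrt D$, and Claim~\ref{cl:step}(a) gives $Ce^{D\lambda_i/k}$ adapted maps. In general, (\ref{eq:chart}) says that $\|H_{i-1}^{1/2}\nabla\psi\|\le\eps$, so $\nabla\psi\nabla\psi^\top\preceq\eps^2H_{i-1}^{-1}$. Therefore, on $A$,
\[
\det(I+\nabla g\nabla g^\top)\le\det(I+M_iH_{i-1}^{-1}M_i^\top)\le e^{2p_i}.
\]
Claim~\ref{cl:step}(b) gives $Ce^{D\lambda_i/k}p_i^De^{p_i}$ adapted maps. Induction on $i$ completes the proof.
\end{proof}

\subsection{Summing over Types}

Define the cost of a type by
\begin{equation}
\Gamma=\sum_{i=1}^N\Big[\frac{D\lambda_i}{k}+C_1\big(b_i+\log\ell_i+\ell_i\one\{\ell_i>\ell_*\}\big)\Big].
\end{equation}
Since $b_i\ge1$ and $p_i\le2D\ell_i$, we can choose $C_1=C_1(k,D)\ge1$ so that every type satisfies
\begin{equation}\label{eq:kraft}
\mathcal N\prod_i\big(Ce^{Db_i+1}p_i^D\big)\le C(R/\eps)^De^\Gamma\prod_i\frac{e^{-b_i}}{4D\ell_i^4}.
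\end{equation}
Given $\ell_i$, there are at most $2D\ell_i^2$ choices of $(\lambda_i,p_i)$. Hence the last product in (\ref{eq:kraft}) sums to at most $1$ over all types.

We next show that the cost is typically small. Regularity and Minkowski's inequality give $\E\lambda_i\le m(2+K_1)$ and $\E\ell_i^2\le m^2(2+K_k)^2$. Also $b_i\le2+|u_i-u_{i-1}|/\eps$. For $i\ge1$, the vector $u_i$ is an average of $W$ over $I_i$ against a density bounded by $2$. The function $\omega$ in (\ref{eq:bend}) satisfies $\omega(jh)\le j\omega(h)$ for positive integers $j$. Thus
\[
\sum_{i=1}^N\E|u_i-u_{i-1}|\le K_1+4\int_0^{4m_0}\omega(h)\,\rd h\le K_1+4\lceil4m_0\rceil^2\beta_nS=o(S).
\]
For fixed $k$, $m_0$ and $\ell_*$, it follows that
\begin{equation}
\frac{\E\Gamma}{S}\le\frac{D(2+K_1)}{k}+C_1\frac{2+\log(m(2+K_k))}{m}+C_1\frac{m(2+K_k)^2}{\ell_*}+o(1).
\end{equation}

Fix $\theta\in(0,1)$. Choose $k$, then $m_0$, then $\ell_*$, so that $\E\Gamma\le\theta^2S$ for large $n$. Choose $R$ so that $\Pb(|z|\ge R\text{ or }|X-Y_t|>Rt)\le\theta$ for large $n$. Let
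\[
\mathcal G=\{z\in B(0,R):\Gamma\le\theta S\},\qquad
\Omega=\{z\in\mathcal G,\ |X-Y_t|\le Rt\}.
\]
By Markov's inequality, $\Pb(\Omega)\ge1-2\theta$. For large $n$, the left side of (\ref{eq:kraft}), summed over the types that occur in $\mathcal G$, is at most $e^{2\theta S}$. Combining this with Claim~\ref{cl:charts}, (\ref{eq:p}), (\ref{eq:chartuse}) and the count of itineraries gives two facts.
\begin{enumerate}
\item[(I)] For $\gamma\ge0$, the set $\Psi_S(\mathcal G\cap\{\mathcal J\le\gamma S\})$ is covered by $e^{(\gamma+2\theta)S}$ sets of diameter at most $1$.
\item[(II)] For each cube $U$ of the grid $\eps\mathbb Z^D$, we have $\int_{\mathcal G\cap\Psi_S^{-1}(U)}e^{\mathcal J}\rd z\le e^{2\theta S}$.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Put $q(x)=-\log\mu(B(x,t))$ and fix $\gamma\ge0$. The implied constants below do not depend on $n$.

By (I), on $\Omega\cap\{\mathcal J\le\gamma S\}$ the point $X$ lies in a fixed union of $O(e^{(\gamma+2\theta)S})$ cubes of diameter less than $t$. A cube that contains a point with $q\ge(\gamma+3\theta)S$ has $\mu$-measure at most $e^{-(\gamma+3\theta)S}$. Hence
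\begin{equation}\label{eq:one}
\Pb\big(\Omega,\ \mathcal J\le\gamma S,\ q(X)\ge(\gamma+3\theta)S\big)=O(e^{-\theta S}).
\end{equation}

Conversely, a maximal family of disjoint balls of radius $t$ centred in $\{q\le\gamma S\}$ has at most $e^{\gamma S}$ members, and their doubles cover that set. So on $\Omega\cap\{q(X)\le\gamma S\}$ the point $y_N=Y_t/t$ lies in a fixed union of $O(e^{\gamma S})$ grid cubes. By (II), the points $z\in\mathcal G$ that end in these cubes and have $\mathcal J\ge(\gamma+3\theta)S$ form a set of Lebesgue measure $O(e^{-\theta S})$. Since $z$ has a fixed density,
\begin{equation}\label{eq:two}
\Pb\big(\Omega,\ q(X)\le\gamma S,\ \mathcal J\ge(\gamma+3\theta)S\big)\to0.
\end{equation}

On $\mathcal G$ we have $0\le\mathcal J\le2D\sum_i\lambda_i\le2kS$. Apply (\ref{eq:one}) and (\ref{eq:two}) to the finitely many multiples $\gamma$ of $\theta$ in $[0,2k+1]$. They show that $|\mathcal J-q(X)|\le4\theta S$ on $\Omega$, outside an event of probability $o(1)$. On $\mathcal G$ we also have $\ell_{\max}\le\ell_*+\theta S$. By (\ref{eq:compare}),
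\[
\big|\GLID_t(Y_t)-q(X)/S\big|\le(4+2D)\theta+2D\ell_*/S
\]
with probability at least $1-2\theta-o(1)$. Since $\theta$ is arbitrary, the proposition follows.
\end{proof}

\section{Proofs for Particular Couplings}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
We first check that minibatch OT has the stated form. Translating all noise vectors in a batch by the same vector does not change the set of optimal assignments. With ties broken uniformly at random, the assignment therefore depends on the noise only through its centred values. For a batch of size $b$, the mean noise is $b^{-1/2}\xi$, where $\xi$ is a standard Gaussian independent of the centred values and of the data. So a uniformly chosen matched pair has $Z=Z_0+b^{-1/2}\xi$ as required.

Let $q(z\mid x)$ be the density of $Z$ given $X=x$, and put $r(h)=q(Z+h\mid X)/q(Z\mid X)$. We check two properties. First, $q$ is positive and smooth in $z$, with each derivative bounded locally in $z$ and uniformly in $x$. Second, for every $k$, the variable
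\[
R_k=\sup_{|h|\le1}\Big(\frac1{r(h)}+\sum_{j=0}^k\|\nabla^jr(h)\|\Big)
\]
has moments of all orders.

If $Z=Z_0+\epsilon\xi$, then $q$ is a Gaussian convolution, and
\[
r(h)=\E\big[\exp\big(-\langle h,\xi\rangle/\epsilon-|h|^2/(2\epsilon^2)\big)\,\big|\,X,Z\big].
\]
Both properties follow, the second by Jensen's inequality. For entropic OT with parameter $\epsilon$, the density $q(z\mid x)$ is proportional to $\exp(-|z|^2/2+\langle x,z\rangle/\epsilon-g(z))$, where $g(z)=\log\int e^{\langle x',z\rangle/\epsilon}\nu(\rd x')$ for a finite measure $\nu$ equivalent to $\mu$. The derivatives of $g$ are cumulants of bounded variables. Hence $|\nabla_z\log q|\le|z|+C$, and each higher derivative of $\log q$ is bounded. Since $Z$ is Gaussian, both properties again follow.

By Bayes' formula and the first property, $v^*$ has a smooth version on $\R^D\times(0,1]$, and
\[
v^*(X_s+sh,s)=h+\frac{\E[V\,r(h)\mid X_s]}{\E[r(h)\mid X_s]}.
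\]
Differentiate in $h$, and use $1/\E[r(h)\mid X_s]\le\E[1/r(h)\mid X_s]$. This bounds $\Lambda_k(X_s,s)$ by a polynomial, independent of $s$, in $\E[(1+|V|)R_k\mid X_s]$. By Jensen's inequality, its moments are bounded uniformly in $s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:torus}]
Let $d=1$. Obtain $X$ by rotating $Z/|Z|$ through a right angle, in a direction chosen by an independent fair coin. Then $X$ is uniform on the circle, and
\[
\langle X,X_s\rangle=1-s,\qquad|X_s|^2=(1-s)^2+s^2|Z|^2.
\]
The law of $(X,Z)$ is invariant under simultaneous rotations and reflections. So $X_s$ has a density, and $\E[X\mid X_s=y]$ is parallel to $y$. It must then equal $(1-s)y/|y|^2$, which gives
\[
v^*(y,s)=\frac1s\Big(y-(1-s)\frac{y}{|y|^2}\Big).
\]
Replace $y/|y|^2$ on $\{|y|<1/2\}$ by a smooth extension. For $s\le1/4$, the closed ball of radius $s$ about $X_s$ lies in $\{|y|\ge1/2\}$, where each $s^j\nabla^jv^*$ with $j\ge1$ is bounded. Also $\E|v^*(X_s,s)|^2\le\E|V|^2$. So Corollary~\ref{cor:exact} applies.

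The planar field $y/|y|^2$ is divergence-free, and therefore $\DIV(y,s)=0$ for $|y|\ge1/2$. At $y=(1-s)x$ with $|x|=1$ we have $v^*(y,s)=-x$, so the second term of (\ref{eq:flipd}) vanishes too. For general $d$, take $d$ independent copies. Both estimators add over the factors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ot}]
We use Alexandrov's theorem \citep[Chapter 14]{villani}: at almost every point, a locally semiconvex function has a second-order Taylor expansion and its subdifferential is differentiable. Since $Z$ has full support, $\varphi$ is finite on $\R^D$. Let $A=\nabla^2\varphi(Z)\succeq0$, with eigenvalues $\alpha_i$.

For $0<s<1$, the strongly monotone map $(1-s)\partial\varphi+sI$ has a single-valued $1/s$-Lipschitz inverse $\zeta_s$ on $\R^D$. Hence $Z=\zeta_s(X_s)$ and $v^*(y,s)=(\zeta_s(y)-y)/(1-s)$. This gives the Lipschitz bound and shows that the trajectories are the lines $s\mapsto X_s$. Almost surely, $\zeta_s$ is differentiable at $X_s$ for every $s$, with derivative $((1-s)A+sI)^{-1}$. Therefore
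\[
\DIV(X_s,s)=\sum_i\frac{\alpha_i}{(1-s)\alpha_i+s},\qquad
J_s=((1-s)A+sI)((1-t_0)A+t_0I)^{-1}.
\]
The eigenvalue of $G_t$ corresponding to $\alpha_i$ is of order $e^{2S}$ if $\alpha_i>0$, and equals $1+S$ if $\alpha_i=0$. Both estimators thus converge to $\rank A$.

Almost every $z\in(\nabla\varphi)^{-1}(\A_j)$ is a density point of that set. At such a point each vector $Ae$ is a limit of rescaled secants of $\M_j$ at $x=\nabla\varphi(z)$. So the range of $A$ lies in $T_X$ almost surely.

For integers $R\ge1$, define the finite convex functions
\[
\psi_R(x')=\max_{|z'|\le R}\big(\langle x',z'\rangle-\varphi(z')\big).
\]
If $|z|<R$ and $x=\nabla\varphi(z)$, the maximum defining $\psi_R(x)$ is attained at $z$, and $z\in\partial\psi_R(x)$.

(i) In a $C^2$ chart of $\M_j$, the function $\psi_R$ is a supremum of functions with locally uniformly bounded Hessians. It is therefore locally semiconvex, and has a second-order expansion at $\mu$-almost every $x\in\A_j$. Take such a point $x=\nabla\varphi(z)$, with $|z|<R$. The function
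\[
f(x')=\psi_R(x')-\psi_R(x)-\langle z,x'-x\rangle
\]
is nonnegative and vanishes at $x$. So $f(x')\le c|x'-x|^2$ for some finite $c$ and all $x'\in\M_j$ near $x$.

Suppose that $\rank A<d_j$. Since $A$ is symmetric, there is a unit vector $e\in T_x$ with $Ae=0$. Choose $x'\in\M_j$ with $x'-x=re+o(r)$, and test the maximum with $z'=z+Lre$. As $r\downarrow0$,
\[
f(x')\ge Lr\langle x',e\rangle-\big(\varphi(z+Lre)-\varphi(z)\big)=Lr^2+o(r^2).
\]
This is a contradiction for $L>c$. Hence $\rank A=d_j$.

(ii) We need a $C^1$ function that agrees with every $C^2$ function only on a null set. Such functions go back to \citet{kohn}. One example is $f(u)=\int_0^uw$ on $(0,1)$, where $w$ is a typical Brownian path. Indeed, for fixed $u$ and $L$, the proportion of $h\in(0,r)$ with $|w(u+h)-w(u)|\le Lh$ tends to zero in probability as $r\to0$. By Fubini's theorem, $w$ almost surely fails to be approximately differentiable at almost every $u$. If $f$ agreed with a $C^2$ function $g$ on a set of positive measure, then $w=g'$ almost everywhere on that set, which is a contradiction.

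Let $\mu$ be normalized length on the graph of $f$. At an accumulation point of its intersection with a $C^2$ curve, the two curves are tangent, so the $C^2$ curve is locally a graph. Thus $\mu$ vanishes on every $C^2$ curve. The points at which a convex function on $\R^2$ is not differentiable are covered by countably many $C^2$ curves, up to a set of length zero \citep{alberti}. Hence every $\psi_R$ is differentiable $\mu$-almost everywhere, and $Z=\nabla\psi_R(X)$ almost surely on $\{|Z|<R\}$.

It follows that $\nabla\varphi$ is injective on a set of full measure. So is its first coordinate $\partial_1\varphi$, because a point of the graph is determined by its first coordinate. Up to a null set, this set is a countable union of Borel sets $E$ on which $\partial_1\varphi$ is Lipschitz and differentiable. The level sets of $\partial_1\varphi$ in $E$ have at most one point, so the coarea formula gives $\int_E|\nabla\partial_1\varphi|=0$. The first row of $A$ therefore vanishes almost surely. The range of $A$ lies in $T_X$, which is not vertical, so $A=0$.
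\end{proof}

\end{document}
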